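# Limits of Likelihood-Calibrated Multiple Testing with the Normal-Beta Prime Prior and Its Log-Log Concave Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ghosh showed that thresholding the shrinkage weight of the normal-beta prime (NBP) prior attains the Bayes Oracle risk when signals are barely detectable. We determine how far this extends to stronger signals when the hyperparameters are learned from the likelihood. A proportion $p\propto n^{-\epsilon}$, $\epsilon\in(0,1)$, of $n$ normal means is drawn from $\mathcal N(0,\psi^2)$, and the rest are zero. With $L=\log(1/p)$, we let $\psi^2/L\to\infty$, with $\log\psi$ at most polynomial in $n$. Hyperparameters are fitted by marginal maximum likelihood, or by hierarchical Bayes under a prior mass condition. If only the sparsity parameter is learned, the Oracle risk is attained if and only if $\psi=o(L^{3/2})$. Learning the tail parameter as well moves the boundary to $\psi=o(L^{3/2}\log L)$. Our main result is that no enlargement of this two-parameter family moves it further, as long as the priors are normal scale mixtures whose densities are concave on a log-log plot. That infinite-dimensional class contains the horseshoe, horseshoe+, Dirichlet-Laplace and three parameter beta normal priors. For each such enlargement, exact support recovery requires $\log\psi\gg np/\log n$, whereas $\psi\gg np\sqrt{\log n}$ suffices for the Oracle.

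## 1. Introduction

### 1.1 Testing Many Normal Means

Let $X_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,n$, be independent given the means. We wish to decide for each $i$ whether $H_{0i}:\theta_i=0$ holds. Procedures are judged by their expected number of wrong decisions under the two-groups model

$$\theta_i\overset{iid}{\sim}(1-p)\delta_0+p\,\mathcal N(0,\psi^2).\tag{1}$$

The proportion $p$ is small, and neither $p$ nor the signal strength $\psi$ is known.

### 1.2 Scale Mixtures and Shrinkage Weights

A common approach replaces (1) by a continuous prior, under which $\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2)$ and the $\sigma_i^2>0$ are i.i.d. Write $f$ for the resulting density of $\theta_i$ and $m_f$ for that of $X_i$. With $\kappa_i=1/(1+\sigma_i^2)$, the shrinkage weight is

$$w_f(x)=\mathbb E(1-\kappa_i\mid X_i=x)=\mathbb E(\theta_i\mid X_i=x)/x .$$

It is continuous and nondecreasing in $|x|$, because its derivative in $x^2/2$ is the posterior variance of $\kappa_i$. The rule proposed in [5] is

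$$\text{Reject }H_{0i}\text{ if }w_f(X_i)>1/2.\tag{2}$$

We write $f_{a,b,\tau}$ for the three parameter beta normal (TPBN) prior [1], in which $\sigma_i^2/\tau$ has density $y^{a-1}(1+y)^{-a-b}/B(a,b)$. The NBP prior of Bai and Ghosh [2] is $f_{a,b,1}$. Its parameter $a$ governs sparsity and $b$ governs the tails.

### 1.3 Multiple Testing with Strong Signals

Bai and Ghosh [2] work at the verge of detectability, where $\psi^2$ is of order $L=\log(1/p)$. They fix $b>1/2$ and take $a$ to be of order $p$, or equal to a counting estimate of $p$. They prove that (2) is then asymptotically Bayes optimal under sparsity (ABOS) in the sense of [4].

They also propose learning $a$ by marginal likelihood or by hierarchical Bayes, and leave the theory of these methods open. They see no asymptotic reason to learn $b$, and they advise against using $\tau$. We ask over what range of $\psi$ these methods are optimal, and how much is gained by learning $b$, $\tau$, or the whole shape of the prior.

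Our answers concern the class $\mathcal G$ of scale mixtures for which $\log f(\theta)$ is concave in $\log|\theta|$. The testing results assume that $p\propto n^{-\epsilon}$ with $\epsilon\in(0,1)$, that $L/\psi^2$ has a finite limit, and that $\log\psi$ is at most polynomial in $n$. The hierarchical results also need a lower bound on the hyperprior.

1. We prove an inequality, uniform over $\mathcal G$, that bounds the tail of a prior in terms of the threshold of its test. For $L^2\le\psi\le n^{O(1)}$, it determines how badly a nonrandom prior in $\mathcal G$ must fit the data in order to be ABOS.

2. We show that the likelihood-based rules of [2], with $b$ fixed, are ABOS if and only if $\psi=o(L^{3/2})$.

3. For $\psi^2/L\to\infty$, we treat every family lying between the two-parameter NBP family and $\mathcal G$. All of them produce the same order of false discoveries, and all are ABOS if and only if $\psi=o(L^{3/2}\log L)$. Maximum likelihood over $\mathcal G$ and over the NBP family even give the same leading constant.

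Thus learning $b$ extends the range of optimality by a factor $\log L$, and further enlargement within $\mathcal G$ gains nothing.

Section 2 introduces $\mathcal G$, and Section 3 gives the testing results. Section 4 shows that a plug-in rule which ignores the likelihood can pass the boundary. Proofs are in the appendices.

### 1.4 Notation

The variable $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. We write $x_n\sim y_n$ if $x_n/y_n\to1$, $x_n\lesssim y_n$ if $x_n=O(y_n)$, $x_n\asymp y_n$ if both orders agree, and $x_n\gg y_n$ if $y_n=o(x_n)$. Throughout,

$$s=np,\qquad L=\log(1/p),\qquad S=\log(\psi/p),\qquad \Lambda=\log(\psi^2/L).$$

## 2. Log-Log Concave Shrinkage Priors

Let $\mathcal G$ be the set of normal scale mixtures $f$ for which $z\mapsto\log f(e^z)$ is concave on $\mathbb R$. Equivalently, $\log\theta_i^2$ has a log-concave density.

**Proposition 2.1.** *If $\log\sigma_i^2$ has a log-concave density, then $f\in\mathcal G$. In particular, $f\in\mathcal G$ whenever $\sigma_i^2$ is a constant multiple of a finite product of nonzero real powers of independent gamma variables.*

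The TPBN variance is a scaled ratio of two gamma variables, so $\mathcal G$ contains the NBP and horseshoe priors. The proposition also covers the horseshoe+, Dirichlet-Laplace, normal-gamma, Laplace, Student $t$ and generalized double Pareto priors, for all values of their hyperparameters.

Under (1), $\log\theta_i^2$ has mass at $-\infty$ and near $\log\psi^2$, with a gap in between. A log-concave density cannot have such a gap. To accommodate both nulls and signals, it must also put mass near the testing threshold.

### 2.1 Properties of the Shrinkage Weight

For $\theta>0$, define

$$h(\theta)=\theta f(\theta),\qquad F(\theta)={\Pr}_f(|\theta_i|\le\theta),\qquad k(\theta)=\max\{0,-\theta h'(\theta)/h(\theta)\}.$$

The first theorem says that a prior which does not reject at $t$ has a small density at every much larger value.

**Theorem 2.1.** *There are an absolute constant $K_0$ and a function $\varepsilon(t)\to0$ as $t\to\infty$ such that, for all sufficiently large $t$ and every $f\in\mathcal G$,*

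$$w_f(t)\le\tfrac12\quad\Longrightarrow\quad\sup_{\theta\ge K_0t}h(\theta)\le(1+\varepsilon(t))\,t\phi(t).$$

The second theorem locates the threshold when the prior is not steep. For small $A>0$, let $\xi(A)$ be the root of $x\phi(x)=A$ in $(1,\infty)$. By Mills' ratio, as $A\to0$,

$$\xi(A)\sim\sqrt{2\log(1/A)},\qquad 2\bar\Phi(\xi(A))\sim A/\log(1/A).\tag{3}$$

**Theorem 2.2.** *Let $A=A_n\to0$ and $t=\sqrt{2\log(1/A)}$. Suppose that $f=f_n\in\mathcal G$ satisfies*

$$F(t)\to1,\qquad k(2t)=O(1),\tag{4}$$

*and $h(t)/A\to\rho\in(0,\infty)$. Then $w_f(\xi(cA))\to\rho/(\rho+c)$ for every fixed $c>0$.*

## 3. Multiple Testing with Log-Log Concave Priors

### 3.1 The Bayes Oracle

**Assumption 1.** The means follow (1), and:

1. $p\propto n^{-\epsilon}$ for some $\epsilon\in(0,1)$;
2. $2L/\psi^2\to C\in[0,\infty)$;
3. $\log\psi\le n^K$ for some fixed $K$.

The case $C>0$ is the setting of [2]. We call $C=0$, or equivalently $\Lambda\to\infty$, the *strong-signal* case. It can arise when each $X_i$ is computed from a growing number of replicates [4, Remark 2.2].

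Let $\phi_1$ be the $\mathcal N(0,1+\psi^2)$ density, so that the true marginal density is $m_0=(1-p)\phi+p\phi_1$. The risk of a rule is $R=V+U$, where $V$ and $U$ are the expected numbers of false discoveries and missed signals.

The Bayes Oracle minimizes $R$. It rejects when $p\phi_1(X_i)>(1-p)\phi(X_i)$, that is, when $|X_i|>c_{BO}$, where

$$c_{BO}^2=(1+\psi^{-2})\{\log(1+\psi^2)+2\log((1-p)/p)\}\sim2S.$$

It has $V\le2s\phi_1(c_{BO})/c_{BO}=o(s/\psi)$. Hence its risk is

$$R^{BO}\sim s\Pr\big(|Z|\le\sqrt{2S}/\psi\big)\asymp s\sqrt S/\psi.\tag{5}$$

A rule is ABOS if $R/R^{BO}\to1$.

### 3.2 Related Work

Oracle bounds for (2) are proved in [7, 10, 9, 2], and for a full Bayes rule in [15]. All of these take $C>0$. The sharp minimax testing results for shrinkage priors in [16, 3] concern the leading constant of a normalized risk. Under strong signals the Oracle risk is $o(np)$, so a finer analysis is needed.

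The marginal likelihood estimate of a single sparsity parameter has been studied for spike-and-slab priors [13, 6] and for the horseshoe [20, 3]. Theorem 3.2 below uses the same balance between fitted tail mass and the number of large observations. Theorem 2.2 is close in spirit to the sparse approximations of [14].

The closest negative result that we know is due to Wakayama [21]. For three families with one shrinkage parameter each, he shows that standard hyperpriors leave a squared error on the null coordinates of the same order as the number of signals. He also shows that a penalty in the hyperprior reduces this order. Our lower bound concerns testing, and it holds when the entire prior is learned from an infinite-dimensional class.

Viewing shrinkage priors on the logarithmic scale goes back at least to [17]. The benefit of tails close to $1/|\theta|$ for estimation is shown in [18].

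### 3.3 Non-Adaptive Testing Rules

We first allow a nonrandom prior chosen with knowledge of $(p,\psi)$. Its lack of fit, in nats per signal, is

$$D(f)=\frac1p\int m_0\log\frac{m_0}{m_f}.$$

**Theorem 3.1.** *Suppose that Assumption 1 holds and $L^2\le\psi\le n^{O(1)}$.*

*(a) Some sequence $f_n\in\mathcal G$ has $D(f_n)\le\log\Lambda+O(1)$.*

*(b) If rule (2) based on $f_n\in\mathcal G$ is ABOS, then $D(f_n)-\log(\psi/L^{3/2})\to\infty$.*

*(c) For every $\gamma_n\to\infty$, some sequence $f_n\in\mathcal G$ gives an ABOS rule and has $D(f_n)\le\log(\psi/L^{3/2})+\gamma_n$ for large $n$.*

For example, let $\psi=n^{r}$ with $r>0$. The class can then fit the data to within $\log\log n+O(1)$ nats per signal, but every ABOS member loses at least $(r-o(1))\log n$.

### 3.4 Data-Adaptive Testing Rules

Given a family $\mathcal F_n\subset\mathcal G$, we consider two rules.

- The *marginal maximum likelihood (MML) rule* applies (2) with any measurable choice $\hat f\in\mathcal F_n$ for which $\sum_i\log m_{\hat f}(X_i)$ is within $1$ of its supremum.
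- The *hierarchical Bayes (HB) rule* puts a hyperprior $\Pi_n$ on $\mathcal F_n$. It rejects when $\mathbb E(1-\kappa_i\mid X_1,\dots,X_n)=\int w_f(X_i)\,\Pi_n(df\mid X_1,\dots,X_n)$ exceeds $1/2$.

The next theorem covers the restricted MML, uniform and truncated Cauchy methods of [2].

**Theorem 3.2.** *Suppose that Assumption 1 holds. Fix $b>0$ and let $\mathcal F_n=\{f_{a,b,1}:1/n\le a\le1\}$. Consider the MML rule, or the HB rule with a density for $a$ bounded below by a positive constant. Then*

$$V\sim2\bar\Phi(\sqrt C)\,\frac{b\,np}{L},\qquad R\sim R^{BO}+V.$$

*The rule is ABOS if and only if $\psi=o(L^{3/2})$.*

These rules are therefore ABOS when $C>0$, as [2] anticipated. Their number of false discoveries is proportional to $b$, which suggests learning $b$ too. Let

$$\mathcal F_{\rm NBP}=\{f_{a,b,1}:0<a\le1,\ 0<b\le1\}.$$

For hierarchical rules we require that, for some fixed $K'$ and every rectangle $Q\subset(0,1]^2$,

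$$\Pi_n\{f_{a,b,\tau}:(a,b)\in Q,\ 1\le\tau\le2\}\ge n^{-K'}\,\mathrm{area}(Q).\tag{6}$$

This holds for uniform $(a,b)$, either with $\tau=1$ or with an independent half-Cauchy $\sqrt\tau$. It continues to hold after mixing, in fixed proportions, with any other hyperprior on $\mathcal G$.

We can now state the main theorem. Let $\rho_*=0.1585\ldots$ be the smaller root of $\rho-\log\rho=2$.

**Theorem 3.3.** *Suppose that Assumption 1 holds with $C=0$, and let $\mathcal F_{\rm NBP}\subset\mathcal F_n\subset\mathcal G$. Consider the MML rule, or an HB rule satisfying (6). Define $\rho_n$ by*

$$V=\rho_n\,\frac{np}{\Lambda\log(\Lambda/p)}.$$

*(a) We have $\rho_*\le\liminf\rho_n\le\limsup\rho_n\le4$. The constant $\rho_*$ cannot be increased for MML rules over all such families.*

*(b) If $\mathcal F_n=\mathcal F_{\rm NBP}$, then $\rho_n\to1$ for both rules. The MML rule also has $\rho_n\to1$ whenever $\mathcal F_n$ contains all TPBN priors, and in particular when $\mathcal F_n=\mathcal G$.*

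*(c) We have $R\sim R^{BO}+V$. The rule is ABOS if and only if*

$$\psi=o(L^{3/2}\log L).$$

The family $\mathcal F_n$ may even be chosen with knowledge of $(p,\psi)$. On the boundary $\psi\sim\gamma L^{3/2}\log L$, the rules in (b) have $R/R^{BO}\to1+\sqrt\pi\gamma/4$.

Within $\mathcal F_{\rm NBP}$, the proof shows that the fitted $b$ is asymptotic to $1/\Lambda$, the value that Hill's tail index estimator [11] suggests. The gain over Theorem 3.2 thus comes from values of $b$ outside the range $b>1/2$ used in [2].

The gap between these rules and the Oracle is much wider for exact recovery.

**Corollary 3.3.1.** *In the setting of Theorem 3.3, the probability that all $n$ decisions are correct tends to one if and only if $\log\psi\gg np/\log n$. For the Oracle, $\psi\gg np\sqrt{\log n}$ suffices.*

## 4. Another Data-Adaptive Approach

Adaptation beyond the boundary of Theorem 3.3 is possible by other means. Bai and Ghosh use the following estimator from [19], written here with their default constants:

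$$\hat a^{ES}=\frac1n\max\Big\{1,\ \#\{j:|X_j|>\sqrt{2\log n}\}\Big\}.$$

It suffices to divide it by the largest observation.

**Proposition 4.1.** *Suppose that Assumption 1 holds and $\psi\le n^{O(1)}$. Fix $b>0$ and let $\tilde a=\hat a^{ES}/\max\{1,|X_1|,\dots,|X_n|\}$. Then rule (2) with $f=f_{\tilde a,b,1}$ is ABOS.*

## 5. Concluding Remarks and Future Work

Under strong signals, a log-log concave prior that fits the data well must make false discoveries at a definite rate. The two-parameter NBP family already gives the same leading rate as maximum likelihood over the whole class. This supports the decision in [2] to omit $\tau$, and it shows that $b$ is worth learning.

The results are asymptotic, and we have not studied their accuracy at moderate $n$. Theorem 3.3 needs a richness condition such as $\mathcal F_n\supset\mathcal F_{\rm NBP}$, because the single priors of Theorem 3.1(c) escape its conclusion. We do not claim that the upper constant $4$ is sharp. Extensions to fixed $p$, unknown noise variance and regression are left open.

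## Appendix A. Proofs for Section 2

The density of $\log\theta_i^2$ is $g(z)=h(e^{z/2})$. For any scale mixture, $f$ and $m_f$ are positive, smooth and decreasing on $(0,\infty)$. Also $h\le1$ and $|x|m_f(x)\le1$. Monotonicity of $f$ gives, for $\delta\in(0,1)$ and uniformly in $f$ as $x\to\infty$,

$$(1-o(1))\,h(x+\sqrt x)\le xm_f(x)\le\frac{h((1-\delta)x)}{1-\delta}+x\phi(\delta x).\tag{A.1}$$

For the lower bound, restrict the convolution to $|\theta-x|\le\sqrt x$. For the upper bound, split it at $|\theta|=(1-\delta)x$.

If $f\in\mathcal G$, then $k$ is nondecreasing, and for $0<\theta\le u\le v$,

$$h(u)\ge F(u)h(v),\tag{A.2}$$

$$h(\theta)\le h(u)(u/\theta)^{k(u)},\tag{A.3}$$

$$h(v)\le h(u)(u/v)^{k(u)}\quad\text{if }k(u)>0.\tag{A.4}$$

The last two follow from the tangent line to $\log g$. For (A.2), note that $F(e^{z/2})/g(z)=\int_0^\infty g(z-y)/g(z)\,dy$ is nondecreasing in $z$ by log-concavity.

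**Proof of Proposition 2.1.** The logarithm of a gamma variable has a density proportional to $\exp(\alpha z-\beta e^z)$, which is log-concave. Convolutions of log-concave densities on $\mathbb R$ are log-concave [12]. Apply this to $\log\theta_i^2=\log\sigma_i^2+\log Z^2$. ∎

**Proof of Theorem 2.1.** Take $K_0=2e^{20}$ and $v\ge K_0t$. We may assume that $h(v)\ge t\phi(t)\ge e^{-t^2/2}$. Put $k=k(2t)$ and $t'=t+\sqrt t$. All $o(1)$ terms below depend only on $t$.

If $k>0$, then (A.4) gives $1\ge h(2t)\ge e^{20k}h(v)$. Combining this with (A.2), or using (A.2) alone when $k=0$, we get

$$k\le t^2/40,\qquad h(t')\ge F(t')e^kh(v).\tag{A.5}$$

The condition $w_f(t)\le1/2$ says that

$$\int_{\theta>t/2}\Big(\frac{2\theta}t-1\Big)\phi(t-\theta)f(\theta)\,d\theta\le\int_{\theta<t/2}\Big(1-\frac{2\theta}t\Big)\phi(t-\theta)f(\theta)\,d\theta.$$

Restricting to $|\theta-t|\le\sqrt t$ shows that the left side is at least $(1-o(1))f(t')$.

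Split the right side at $|\theta|=u$, where $u=(k+1/t)/t<t/2$. For $|\theta|\le u$,

$$(1-2\theta/t)\,\phi(t-\theta)\le e^{\theta(t-2/t)}\phi(t)\le e^{k+1/t}\phi(t).$$

This part therefore contributes at most $F(t')e^{k+1/t}\phi(t)$. The rest contributes at most $f(u)e^{-t^2/8}$. The function $k\mapsto(2t^2/k)^k$ increases on $[0,t^2/40]$, so (A.3) gives

$$f(u)/f(t')\le(2t/u)^{k+1}\le2t^3(2t^2/k)^k\le2t^3\,80^{t^2/40}\le2t^3e^{0.11t^2}.$$

Hence $f(u)e^{-t^2/8}=o(f(t'))$. It follows that $h(t')\le(1+o(1))F(t')e^k\,t\phi(t)$. Comparison with (A.5) completes the proof. ∎

**Proof of Theorem 2.2.** Let $x=\xi(cA)$, so that $x\sim t$ and $f(t)\sim(\rho/c)\phi(x)$. By (A.3), $f(t^{-2})\le t^{O(1)}f(t)$. Since $A=e^{-t^2/2}$ and $F(t)\to1$, this gives $F(t^{-2})\to1$. Now (A.2) and (A.3) show that $f(\theta)\sim f(t)$ whenever $\theta\sim t$, and that $f(\theta)\lesssim f(t)$ for $\theta\ge t/2$.

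The weight $w_f(x)$ is the ratio of $\int(\theta/x)\phi(x-\theta)f(\theta)\,d\theta$ to $\int\phi(x-\theta)f(\theta)\,d\theta$. We split both integrals into three ranges.

- The range $|\theta|\le t^{-2}$ contributes $o(\phi(x))$ to the first and $(1+o(1))\phi(x)$ to the second.
- The range $\theta>t/2$ contributes $(1+o(1))f(t)$ to each, by dominated convergence in $z=\theta-x$.
- The remaining range contributes at most $f(t^{-2})e^{-t^2/9}=o(f(t))$ in absolute value.

The ratio therefore tends to $(\rho/c)/(1+\rho/c)$. ∎

## Appendix B. Auxiliary Lemmas

Assumption 1 is in force from now on. A sequence is *negligible* if it is $O(n^{-j})$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $s\propto n^{1-\epsilon}$, the sequence $e^{-s/L^j}$ is negligible for each fixed $j$. All $o(\cdot)$ and $O(\cdot)$ bounds are nonrandom and uniform over the priors under discussion.

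For $f_{a,b,\tau}$, convolving the laws of $\log\sigma_i^2$ and $\log Z^2$ gives

$$h(\theta)=\frac1{B(a,b)}\,\mathbb E\frac{Y^a}{(1+Y)^{a+b}},\qquad Y=\frac{\theta^2}{\tau Z^2}.\tag{B.1}$$

Define

$$H(\theta)=\frac{\mathbb EY^{-b}}{B(a,b)}=\frac{\Gamma(b+1/2)}{\sqrt\pi\,B(a,b)}\Big(\frac{\theta^2}{2\tau}\Big)^{-b}.$$

**Lemma B.1.** *Let $f=f_{a,b,\tau}$ with $a\le1$, $b$ bounded above and $\tau\in[1,2]$. Then $h\le H$, $k\le2b$ and $\mathbb E_f\min(\theta_i^2,1)\le4a/b$. Uniformly as $x\to\infty$, we have $h(x)\sim H(x)$, $1-F(x)\sim H(x)/b$, and*

$$(1-o(1))H(x)\le xm_f(x)\le(1+o(1))H(x)+3x\phi(x).$$

*Proof.* By (B.1),

$$\frac{h(\theta)}{H(\theta)}=\frac{\mathbb E\big[|Z|^{2b}(1+\tau Z^2/\theta^2)^{-a-b}\big]}{\mathbb E|Z|^{2b}}.$$

This ratio increases in $\theta$, is at most $1$, and is $1-O(\theta^{-2})$. That proves the claims about $h$, $k$ and $1-F(x)=2\int_x^\infty h(\theta)\,d\theta/\theta$. Next, $\sigma_i^2/(\tau+\sigma_i^2)$ has a Beta$(a,b)$ law, so $\mathbb E\min(\theta_i^2,1)\le\mathbb E\min(\sigma_i^2,1)\le2\tau a/(a+b)$.

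The lower bound on $m_f$ follows from (A.1). For the upper bound, split the convolution at $|\theta|=1/x$ and $|\theta|=x-\sqrt x$. This gives

$$m_f(x)\le e\phi(x)+f(1/x)\bar\Phi(\sqrt x)+f(x-\sqrt x),$$

and $f(1/x)\le x^{4b+1}H(x)$. ∎

Next we split the likelihood. Put $t_0=\sqrt{2L}$ and $d=L^{1/4}$. Let $t_*$ be any sequence with

$$t_0+d\le t_*\le L,\qquad t_*-t_0=o(\psi).$$

Let $I=[-t_*,t_*]$. Call $X_i$ *outer* if $X_i\notin I$, and let $N$ be the number of outer observations. Define

$$W_f=\int_{I^c}m_f,\qquad W_0=\int_{I^c}m_0,\qquad\ell^{\rm in}(f)=\sum_{X_i\in I}\log\frac{m_f(X_i)}{m_0(X_i)}.$$

Part (a) of the next lemma is a version of the familiar fact that normal mixtures have small entropy [8].

**Lemma B.2.** *(a) W.o.p., $\ell^{\rm in}(f)\le n(W_0-W_f)+o(s)$ simultaneously for all scale mixtures $f$.*

*(b) Suppose that a nonrandom scale mixture $f=f_n$ satisfies*

$$\mathbb E_f\min(\theta_i^2,1)\le pL^{O(1)},\qquad F(t_*+d)-F(t_0-2d)=o(p),\qquad m_f(t_*)\gtrsim p/\psi.\tag{B.2}$$

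*Then $\chi^2:=\int_I(m_0-m_f)^2/m_f=o(p)$, and w.o.p. $\ell^{\rm in}(f)\ge n(W_0-W_f)-o(s)$.*

*Proof.* (a) With $y=x^2/2$,

$$\frac{m_f(x)}{\phi(x)}=\sum_{j\ge0}c_j\frac{y^j}{j!},\qquad c_j=\mathbb E_f\big[\sqrt{\kappa_i}(1-\kappa_i)^j\big]\le c_0.\tag{B.3}$$

Let $J=\lceil4L^2\rceil$. On $I$ we have $y^j/j!\le(ey/j)^j\le2^{-j}$ for $j>J$, so these terms of (B.3) sum to at most $c_0/n$. Let $e_j$ be the probability density on $I$ proportional to $y^j\phi(x)$. Then $m_f\le(1+1/n)\sum_{j\le J}\alpha_je_j$ on $I$, for some $\alpha_j\ge0$ with $\sum_j\alpha_j\le1-W_f$.

Round each $(1+1/n)\alpha_j$ up to a multiple of $1/(n(J+1))$. This gives a function $\tilde m\ge m_f$ on $I$ with $\int_I\tilde m\le1-W_f+2/n$. It belongs to a fixed set of $e^{O(L^3)}$ functions. For each member of that set,

$$\mathbb E\prod_{X_i\in I}\frac{\tilde m(X_i)}{m_0(X_i)}=\Big(W_0+\int_I\tilde m\Big)^n\le\exp\Big\{n\Big(W_0-1+\int_I\tilde m\Big)\Big\}.$$

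By Markov's inequality and a union bound, w.o.p. none of these products exceeds its bound by more than a factor $e^{s/L}$.

(b) Let $\Delta_\theta(x)=\frac12\phi(x-\theta)+\frac12\phi(x+\theta)-\phi(x)$. Then $m_f-\phi=\mathbb E_f\Delta_{\theta_i}$, and $|\Delta_\theta(x)|\lesssim\min(\theta^2,1)$ by Taylor's theorem. The true law (1) also satisfies the first two conditions in (B.2). Hence $|m_f-\phi|$ and $|m_0-\phi|$ are both at most $pL^{O(1)}$.

By (B.3), $m_f/\phi\ge m_f(0)/\phi(0)\to1$. Since $m_0\le\phi+p/\psi$, the third condition in (B.2) gives $m_0\lesssim m_f$ on $I$.

The range $|x|\le t_0-d$ contributes at most $p^2L^{O(1)}e^{(t_0-d)^2/2}=o(p)$ to $\chi^2$. On the rest of $I$, which we call $I'$, the integrand is $O(|m_f-\phi|+|m_0-\phi|)$. If $|\theta|\notin(t_0-2d,t_*+d]$, then

$$\int_{I'}|\Delta_\theta|\lesssim e^{-d^2/4}\min(\theta^2,1).$$

This follows from Taylor's theorem when $|\theta|\le1$ and from the normal tail bound otherwise. For the remaining $\theta$, the integral is at most $2$. So $I'$ also contributes $o(p)$.

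Finally, $\mathbb Ee^{-\ell^{\rm in}(f)}=(1+W_f-W_0+\chi^2)^n$. Apply Markov's inequality, again with the factor $e^{s/L}$. ∎

When $C=0$ we set

$$T=\log(\Lambda/p),\qquad q=p/\Lambda,\qquad\omega=\min(\Lambda,L)^{1/3}.$$

Except in the proof of Theorem 3.2, we then take $t_*=\omega\sqrt{2T}$. This choice is admissible, $\bar\Phi(t_*/2)$ is negligible, and

$$T\asymp L,\qquad\log(t_*/t_0)=o(\Lambda),\qquad t_*/\psi=o(1/\Lambda),\qquad W_0\sim p.\tag{B.4}$$

The next lemma provides priors for which $h$ is almost constant up to the size of the signals.

**Lemma B.3.** *Let $C=0$ and $f=f_{a,1,\tau}$, where $\tau=\psi^2\Lambda$ and $pt_*/\psi\le a\le q$. Then (B.2) holds, $F(1)\to1$, $h\sim a$ on $[1,2t_*]$, and $W_f\le a\Lambda+o(p)$. Moreover,*

$$\log\frac{|x|m_f(x)}a\ge-o(1)\big(1+\sqrt{|x|/\psi}\big)\quad\text{for }|x|\ge t_*.\tag{B.5}$$

*Proof.* Here (B.1) reads $h(\theta)=a\,\mathbb E[(1+1/Y)^{-a}(1+Y)^{-1}]\le a$. Jensen's inequality and the bound $\log(1+Y)\le4Y^{1/4}$ give, for $\theta\ge1$,

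$$\log(h(\theta)/a)\ge-a\log(1+\tau)-4\,\mathbb E|Z|^{-1/2}\,\Lambda^{-1/4}\sqrt{\theta/\psi}.$$

Since $a\log(1+\tau)=O(p\log L)$, this proves the claim about $h$. Together with (A.1), it proves (B.5) and the third condition in (B.2). The second condition follows from $h\le q$ and (B.4).

Next, $\Pr(\sigma_i^2>v)=1-(1+\tau/v)^{-a}\le a\log(1+\tau/v)$. By Jensen's inequality, $1-F(x)\le a\log(1+\tau/x^2)$. Therefore $F(1)\to1$ and $\mathbb E\min(\theta_i^2,1)\le a+a\log(1+\tau)$, which is the first condition in (B.2). Finally, $W_f\le1-F(t_*/2)+2\bar\Phi(t_*/2)\le a\Lambda+o(p)$. ∎

The last lemma converts information about the fitted prior into error counts. Let $\hat\Pi$ be the posterior distribution of $f$ for an HB rule, and the point mass at the chosen prior for any other rule.

**Lemma B.4.** *Let $\log(1/A)\asymp L$ and $t=\sqrt{2\log(1/A)}$. Suppose that w.o.p. $\hat\Pi$ gives mass $1-o(1)$ to priors in $\mathcal G$ that satisfy (4) and*

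$$\rho_1-o(1)\le h(t)/A\le\rho_2+o(1),$$

*where $0<\rho_1\le\rho_2<\infty$. Fix $0<c_1<\rho_1$ and $c_2>\rho_2$. Then w.o.p. the rule rejects whenever $|X_i|\ge\xi(c_1A)$ and accepts whenever $|X_i|\le\xi(c_2A)$. Consequently,*

$$\rho_1-o(1)\le\frac{V\log(1/A)}{nA}\le\rho_2+o(1),$$

*and $U=(1+o(1))\,s\Pr(|Z|\le t/\psi)$ up to a negligible term.*

*Proof.* Apply Theorem 2.2 along subsequences. Uniformly over these priors, $w_f(\xi(c_1A))$ exceeds $1/2$ by a fixed margin, and $w_f(\xi(c_2A))$ falls below $1/2$ by a fixed margin. Average over $\hat\Pi$ and use the monotonicity of $w_f$ to get the first claim.

The two thresholds are nonrandom, and the exceptional event contributes negligibly to $V$ and $U$. Now use (3) and let $c_j\to\rho_j$. ∎

## Appendix C. Proofs for Section 3.3

**Proof of Theorem 3.1.** Here $C=0$ and $S\asymp L$.

*Part (b).* The rule rejects when $|X_i|$ exceeds a nonrandom threshold $t$. If it is ABOS, then $V\lesssim R^{BO}$, and (5) forces $t^2\ge(2-o(1))S$. This in turn gives $U\ge(1-o(1))R^{BO}$. Hence $V=o(R^{BO})$ and $t^2\sim2S$. By Mills' ratio,

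$$A:=t\phi(t)=o(pL^{3/2}/\psi).$$

Let $E=\{|x|\ge2K_0t\}$. Since $w_f(t)\le1/2$, Theorem 2.1 and (A.1) with $\delta=1/2$ give $|x|m_f(x)\le3A$ on $E$. Also $p\phi_1\le m_0\le2p\phi_1$ on $E$. Off $E$, we use $m_0\log(m_0/m_f)\ge m_0-m_f$. Writing $P_0(E)=\int_Em_0$, we obtain

$$pD(f)\ge P_0(E)\Big(\log\frac p{3A}-1\Big)+\int_Em_0(x)\log(|x|\phi_1(x))\,dx.$$

The last integral is at least $2p\,\mathbb E\log(|Z|\phi(Z))=-O(p)$. Further, $P_0(E)=p(1+O(t/\psi))$, $|\log(p/A)|=O(L)$ and $tL/\psi\to0$. Thus $D(f)\ge\log(p/A)-O(1)$, which proves (b).

*Parts (a) and (c).* Take $f$ as in Lemma B.3. Since $\log y\le y-1$,

$$\int_Im_0\log(m_0/m_f)\le\chi^2+W_f-W_0=O(p).$$

On $I^c$ we have $m_0\le2p\phi_1$, so $|x|m_0(x)\le p$. By (B.5), the integral over $I^c$ is at most $W_0\log(p/a)+O(p)$. As $W_0\le p+2\bar\Phi(t_*)$,

$$D(f)\le\log(p/a)+O(1).$$

The choice $a=q$ proves (a).

For (c), take $a=\delta_npL^{3/2}/\psi$ with $\delta_n=\max(e^{-\gamma_n/2},L^{-1/2})$. This lies in the range allowed by Lemma B.3 and gives the required bound on $D$. With $t=\sqrt{2\log(1/a)}$, we have $h(t)\sim h(2t)\sim h(4t)\sim a$, so $k(2t)\to0$ by (A.4). Lemma B.4 therefore applies with $A=a$ and $\rho_1=\rho_2=1$. It gives $V\lesssim\delta_nR^{BO}$. It also gives $U\sim R^{BO}$, because $t^2\sim2S$. ∎

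## Appendix D. Proofs for Sections 3.4 and 4

Let $\ell(f)$ denote the log marginal likelihood, shifted by a term that does not depend on $f$. The shift is specified in each proof. For fixed $M\ge0$, we say that $f$ *reaches level $M$* if $\ell(f)\ge-(M+o(1))s$.

**Lemma D.1.** *Let $\mathcal B_n\subset\mathcal F_n$ be nonrandom and nonempty. Suppose that each $f\in\mathcal B_n$ reaches level $M$ w.o.p., with bounds uniform in $f$. Then $\hat f$ reaches level $M$ w.o.p. If $\Pi_n(\mathcal B_n)\ge n^{-O(1)}$, then w.o.p. the posterior gives mass $1-o(1)$ to priors that reach level $M$.*

*Proof.* The first claim is immediate. For the second, Fubini's theorem and Markov's inequality give a sequence $\delta_n\to0$ such that, w.o.p., at least half of the $\Pi_n$-mass of $\mathcal B_n$ has $\ell(f)\ge-(M+\delta_n)s$. The posterior mass of $\{\ell<-(M+\delta_n+1/L)s\}$ is then at most $n^{O(1)}e^{-s/L}$. ∎

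**Proof of Theorem 3.2.** Take $t_*=t_0+d$ and $\beta=2\bar\Phi(\sqrt C)$. Then $W_0\sim\beta p$, and $N\sim\beta s$ w.o.p. by Bernstein's inequality.

Write $H_a$ for the function $H$ of $f_{a,b,1}$. Put $A=b\beta p$ and $\rho(a)=H_a(t_0)/A$. Since $1/B(a,b)\sim a$ as $a\to0$, we have $\rho(a_n)=1$ for some $a_n\asymp pL^b$. For $f=f_{a,b,1}$, let

$$\ell(f)=\ell^{\rm in}(f)+\sum_{X_i\notin I}\log\frac{|X_i|m_f(X_i)}{H_{a_n}(|X_i|)}.$$

Uniformly in $x\ge t_*$, $x\phi(x)=o(H_{a_n}(x))$. By Lemma B.1, each ratio in the sum equals $(1+o(1))\rho(a)+o(1)$, and so does $W_f/(\beta p)$. Lemma B.2(a) now shows that w.o.p., for all $a$,

$$\frac{\ell(f)}{\beta s}\le1-(1-o(1))\rho(a)+\frac N{\beta s}\log(\rho(a)+o(1))+o(1).$$

The function $1-\rho+\log\rho$ is negative except at $\rho=1$, and it tends to $-\infty$ at both ends. Hence reaching level $0$ forces $\rho(a)\to1$.

Let $\mathcal B_n$ consist of the priors with $a/a_n\in[1,1+1/n]$. They satisfy (B.2) by Lemma B.1, because

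$$4a/b\lesssim pL^b,\qquad F(t_*+d)-F(t_0-2d)\lesssim pd/t_0,\qquad m_f(t_*)\gtrsim p/t_0.$$

They have $\rho(a)\to1$, so they reach level $0$ w.o.p. by Lemma B.2(b). Their hyperprior mass is at least $n^{-O(1)}$.

Lemma B.1 gives (4) whenever $\rho(a)\to1$. Lemmas D.1 and B.4 therefore yield $V\sim b\beta s/L$.

To compare risks, pass to a subsequence on which either $\log\psi=o(L)$ or $\log\psi\gtrsim L$. In the first case, $U\sim R^{BO}$. In the second, both $U$ and $R^{BO}$ are $o(V)$. So $R\sim R^{BO}+V$. By (5), $V/R^{BO}\asymp\psi/(L\sqrt S)$, which tends to zero exactly when $\psi=o(L^{3/2})$. ∎

**Proof of Theorem 3.3.** Use the notation of (B.4), put $t=\sqrt{2T}$, and let

$$\ell(f)=\ell^{\rm in}(f)+\sum_{X_i\notin I}\log\frac{|X_i|m_f(X_i)}q.$$

W.o.p., the bound in Lemma B.2(a) holds and

$$N\sim s,\qquad\#\{i:t_*<|X_i|\le\psi/\Lambda\}=o(s),\qquad\sum_{X_i\notin I}\sqrt{|X_i|/\psi}=O(s).\tag{D.1}$$

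The first two statements follow from Bernstein's inequality. The third follows from the exponential Markov inequality, since $\mathbb E[e^{\sqrt{|X_1|/\psi}};X_1\notin I]=O(p)$. We work on this event.

*Step 1: attainable levels.* Let $\mathcal B_n$ consist of those $f_{a,b,\tau}\in\mathcal F_n$ for which $\tau\in[1,2]$ and both $b\Lambda$ and $a/(qL^{1/\Lambda})$ lie in $[1,1+1/n]$. This set is nonempty, and (6) gives $\Pi_n(\mathcal B_n)\ge n^{-O(1)}$.

On $\mathcal B_n$ we have $1/B(a,b)\sim a$, and hence $H(x)\sim q(x/t_0)^{-2b}$ uniformly in $x$. Lemma B.1 and (B.4) give

$$4a/b\lesssim pL,\qquad F(t_*+d)-F(t_0-2d)\lesssim q\log(t_*/t_0)=o(p),\qquad m_f(t_*)\gtrsim q/t_*\gg p/\psi,$$

as well as $W_f\sim p$. So $\ell^{\rm in}(f)\ge-o(s)$ w.o.p. by Lemma B.2(b). Since $\log(x^2/t_0^2)\le\Lambda+4\sqrt{|x|/\psi}$, (D.1) shows that the outer sum is at least $-(1+o(1))s$. Thus these priors reach level $1$.

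Similarly, fix $\rho_0\in(0,1]$. Lemmas B.2(b) and B.3 and (D.1) show that w.o.p.

$$f_{\rho_0q,\,1,\,\psi^2\Lambda}\ \text{ reaches level }\ \rho_0-1-\log\rho_0.\tag{D.2}$$

In Steps 2–4, $f$ is an arbitrary member of $\mathcal G$ that reaches a fixed level $M$.

*Step 2: the outer sum is controlled by one value of $h$.* Put $\delta=\omega^{-1/2}$ and $\zeta=e^{-\omega T/2}$. For $x\ge t_*$ we have $x\phi(\delta x)\le t_*e^{-\omega T}=o(\zeta)$. By (A.1),

$$xm_f(x)\le(1+o(1))\max\{h((1-\delta)x),\zeta\}.$$

Let $\mathcal J$ be the set of outer indices with $h((1-\delta)|X_i|)\ge\zeta$. Every term of the outer sum is at most $T$. Each term outside $\mathcal J$ is at most $T-\omega T/2+o(1)$. Since $\ell^{\rm in}(f)\le(1+o(1))s$ and $f$ reaches level $M$, it follows that $N-|\mathcal J|=O(s/\omega)=o(s)$.

Let $v$ be the geometric mean of $(1-\delta)|X_i|$ over $i\in\mathcal J$, and put $r=h(v)/q$. By concavity of $\log g$,

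$$\log\zeta\le\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\log h((1-\delta)|X_i|)\le\log h(v).$$

The outer sum, including the terms outside $\mathcal J$, is therefore at most $N\log r+o(s)$.

Put $u=2t_*$. By (D.1), all but a vanishing fraction of the indices in $\mathcal J$ have $|X_i|>\psi/\Lambda$. The others have $|X_i|>t_*$. Hence

$$\lambda:=\log(v^2/u^2)\ge(1-o(1))\Lambda.$$

*Step 3: the cost of filling the gap.* Put $\mu=(1-F(u))/p$ and $\rho=h(u)/q$. Since $W_f\ge(1-F(u))\Pr(|Z|\le t_*)$, Lemma B.2(a) and Step 2 give

$$(1-o(1))\mu-(N/s)\log r\le M+1+o(1).\tag{D.3}$$

As $\log r\le T$, we have $\mu=O(T)$, and so $F(u)\to1$. By (A.2), $\rho\ge(1-o(1))r$.

The graph of $\log g$ lies above its chord on $[\log u^2,\log v^2]$. Jensen's inequality then gives $F(v)-F(u)\ge\lambda\sqrt{h(u)h(v)}$. Consequently,

$$\mu\ge(1-o(1))\sqrt{\rho r}\ge(1-o(1))r.$$

Inserting this in (D.3) shows that $r$ is bounded away from $0$ and $\infty$. The same then follows for $\mu$ and $\rho$. We conclude that

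$$r\le\rho+o(1),\qquad\sqrt{\rho r}-\log r\le M+1+o(1).\tag{D.4}$$

*Step 4: the prior is flat near the threshold.* If $k(u)>0$, then (A.4) gives $r\le\rho e^{-k(u)\lambda/2}$. Hence in all cases $k(2t)\le k(u)=O(1/\Lambda)$. Since $\log(u/t)=o(\Lambda)$, (A.3) gives $h\le(1+o(1))h(u)$ on $[t,u]$. Therefore $F(u)-F(t)=o(p)$ and $F(t)\to1$. By (A.2),

$$h(t)\sim h(u)=\rho q.$$

So (4) holds with $A=q$. By Step 1 and Lemmas D.1 and B.4, asymptotic bounds on $\rho$ carry over to $\rho_n$.

*Step 5: the constants.* For $M=1$, every limit point of $(\rho,r)$ in (D.4) has $r-\log r\le2$. Hence $\rho\ge r\ge\rho_*$. Also $\sqrt{\rho r}\le2+\log r\le2\sqrt r$, so $\rho\le4$. This proves the bounds in (a).

If $\mathcal F_n$ contains the TPBN priors, then (D.2) with $\rho_0=1$ shows that $\hat f$ reaches level $0$. Now (D.4) forces $r\to1$ and $\rho\to1$.

If $f\in\mathcal F_{\rm NBP}$, put $\gamma=b\Lambda$. Lemma B.1 gives $\rho\sim\mu\gamma$ and $r\sim\rho e^{-b\lambda}$. In particular, $\gamma$ is bounded away from $0$ and $\infty$, and (D.3) implies

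$$(\mu-\log\mu)+(\gamma-\log\gamma)\le M+1+o(1).\tag{D.5}$$

Each bracket is at least $1$, with equality only at $1$. For $M=1$, it follows that $\mu$, $\gamma$ and $\rho$ all tend to $1$. This completes (b).

Inequality (D.5) also shows that no member of $\mathcal F_{\rm NBP}$ reaches a level $M<1$. Fix $\rho_0\in(\rho_*,1)$ and add the single prior in (D.2) to $\mathcal F_{\rm NBP}$. Its level is below $1$, so the MML rule selects it w.o.p. Then $\rho_n\to\rho_0$ by Lemmas B.3 and B.4. Hence $\rho_*$ cannot be increased.

*Step 6: the risk.* The subsequence argument used for Theorem 3.2 gives $R\sim R^{BO}+V$. By (5),

$$\frac V{R^{BO}}\sim\rho_n\,\frac{\sqrt\pi\,\psi}{2\Lambda T\sqrt S}.$$

This tends to $0$ when $\psi\le L$ and to $\infty$ when $\psi\ge L^3$. For $L\le\psi\le L^3$, it has the order of $\psi/(L^{3/2}\log L)$. Part (c) follows. ∎

**Proof of Corollary 3.3.1.** The condition $\log\psi\gg s/\log n$ is equivalent to $s/(\Lambda T)\to0$. If it holds, then $R\to0$ by Theorem 3.3.

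If it fails, pass to a subsequence on which $s/(\Lambda T)$ is bounded away from zero. The number of true nulls with $|X_i|\ge\xi(\rho_*q/2)$ is binomial, and by (3) its mean is bounded away from zero. It is therefore positive with probability bounded away from zero. By Lemma B.4, w.o.p. all of these nulls are rejected.

The claim for the Oracle follows from (5). ∎

**Proof of Proposition 4.1.** The count in $\hat a^{ES}$ is binomial with mean of order $s$, so $\hat a^{ES}\asymp p$ w.o.p. Also $\psi\le\max_j|X_j|\le\psi L$ w.o.p. Thus w.o.p. $a_1\le\tilde a\le a_2$, for nonrandom $a_1\asymp p/(\psi L)$ and $a_2\asymp p/\psi$.

The posterior law of $1-\kappa_i$ has a monotone likelihood ratio in $a$. So w.o.p. the rejection set lies between those of the nonrandom rules based on $a_1$ and $a_2$.

For either value of $a$, put $A=H_a(\sqrt{2S})\asymp aL^{-b}$. Then $\log(1/A)\sim S\asymp L$. Lemmas B.1 and B.4 show that both nonrandom rules have $U\sim R^{BO}$ and $V=O(s/\psi)=o(R^{BO})$. Since $R^{BO}\ge n^{-O(1)}$, the exceptional event does not affect these conclusions. ∎

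## References

[1] Armagan A, Clyde M, Dunson DB. Generalized beta mixtures of Gaussians. NeurIPS. 2011;24:523–531.

[2] Bai R, Ghosh M. Large-scale multiple hypothesis testing with the normal-beta prime prior. arXiv:1807.02421. 2018.

[3] Banerjee S, Castillo I, Villers F. Multiple testing with the horseshoe. arXiv:2606.30375. 2026.

[4] Bogdan M, Chakrabarti A, Frommlet F, Ghosh JK. Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. Ann. Statist. 2011;39:1551–1579.

[5] Carvalho CM, Polson NG, Scott JG. The horseshoe estimator for sparse signals. Biometrika. 2010;97:465–480.

[6] Castillo I, Roquain E. On spike and slab empirical Bayes multiple testing. arXiv:1808.09748. 2018.

[7] Datta J, Ghosh JK. Asymptotic properties of Bayes risk for the horseshoe prior. Bayesian Anal. 2013;8:111–132.

[8] Ghosal S, van der Vaart AW. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann. Statist. 2001;29:1233–1263.

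[9] Ghosh P, Chakrabarti A. Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. Bayesian Anal. 2017;12:1133–1161.

[10] Ghosh P, Tang X, Ghosh M, Chakrabarti A. Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity. Bayesian Anal. 2016;11:753–796.

[11] Hill BM. A simple general approach to inference about the tail of a distribution. Ann. Statist. 1975;3:1163–1174.

[12] Ibragimov IA. On the composition of unimodal distributions. Theory Probab. Appl. 1956;1:255–260.

[13] Johnstone IM, Silverman BW. Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. Ann. Statist. 2004;32:1594–1649.

[14] McCullagh P, Polson NG. Statistical sparsity. Biometrika. 2018;105:797–814.

[15] Paul S, Chakrabarti A. Posterior contraction rate and asymptotic Bayes optimality for one group global-local shrinkage priors in sparse normal means problem. arXiv:2211.02472. 2022.

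[16] Paul S, Ghosh P, Chakrabarti A. Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428. 2025.

[17] Schmidt DF, Makalic E. Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321. 2018.

[18] Song Q. Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307. 2020.

[19] van der Pas SL, Kleijn BJK, van der Vaart AW. The horseshoe estimator: Posterior concentration around nearly black vectors. Electron. J. Statist. 2014;8:2585–2618.

[20] van der Pas S, Szabó B, van der Vaart A. Adaptive posterior contraction rates for the horseshoe. Electron. J. Statist. 2017;11:3196–3225.

[21] Wakayama T. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493. 2026.
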